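# Finding a Near-Optimal Smooth Edge in an Arbitrary Image in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Existing sublinear-time guarantees for curved edge detection concern an isolated edge in white noise. We give algorithms that need no image model. The input is any $n\times n$ array of bounded local scores, and the curves are graphs of functions with $\alpha\ge2$ bounded derivatives. For every $\delta>0$, a randomized algorithm returns in time $O(n^{1+1/\alpha+\delta}\varepsilon^{-C})$ a curve whose mean score is at least the optimum minus $\varepsilon$, and which exceeds the derivative bounds by a factor of at most $1+\varepsilon$. Here $C$ depends only on $\alpha$, and $\varepsilon\ge n^{-1/C}$. Within the same time we compute an edge map of any bounded image: a list of short arcs that traces every smooth curve on every strip where its edge response is at least $\varepsilon$. We prove that the exponent $1+1/\alpha$ is optimal for edge maps. Whether it is optimal for finding a single curve is left open. The analysis uses Fourier decoupling to show that no image has many salient arcs.

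**Keywords** Curved edge detection · Sublinear algorithm · Clutter · Dynamic programming · Decoupling

## 1 Introduction

Finding the smooth curve that collects the most evidence from an image is one of the oldest formulations of edge detection. It goes back to Montanari [14], and it is usually solved by dynamic programming [1]. Multiscale versions detect very faint edges [15]. Coarse-to-fine and A* searches [7, 17] are often much faster than plain dynamic programming, though not in the worst case. Higher smoothness makes the search more expensive. For the related task of fitting a Hölder curve through the most points, Arias-Castro, Donoho and Huo [2] regarded only smoothness one and two as practical.

A second line of work asks how much can be done without reading the whole image. It includes the probabilistic Hough transform [12] and the straight edge detector of Horev et al. [11]. Closest to us are Wang, Trouvé, Amit and Nadler [18]. They detect curved edges by testing all quantized polynomials in a few strips, and then track the detections. Their accuracy guarantee assumes that a strip holds one edge in Gaussian noise. Multiple edges, and the choice of extensions during tracking, are treated heuristically. Yet real images contain texture, crossings and occlusions, and one may suspect that such clutter rules out sublinear time.

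We show that it does not. Consider the curves of [18], with $\alpha\ge2$ bounded derivatives. A dynamic program over all quantized polynomial pieces, such as those in the networks of [3], has about $n^{1/\alpha}$ strips with $n^{(\alpha+1)/2}$ pieces each. Its size,

$$n^{(\alpha+1)/2+1/\alpha}, \tag{1}$$

is never sublinear in the number of pixels. Our main result (Theorem 4) solves the global optimization problem on **every** input, up to a fixed additive error $\varepsilon$ and a factor $1+\varepsilon$ in the derivative bounds, in time

$$O(n^{1+1/\alpha+\delta})\quad\text{for any }\delta>0. \tag{2}$$

For two bounded derivatives the exponent drops from $2$ to $3/2$. For three, the case implemented in [18], it drops from $7/3$ to $4/3$. As smoothness increases, the exponent in (1) grows without bound, while that in (2) tends to one. The scores may be edge filter outputs, gradient magnitudes or edge probabilities, and the best curve may have gaps at all scales.

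The difficulty is the search time. By a covering argument, $O(n^{1/\alpha})$ random columns determine the scores of all smooth curves to any fixed accuracy, but a dynamic program on those columns still has size (1).

After the setup in Sect. 2 and an outline in Sect. 3, we show in Sect. 4 that a strip of any image contains only $O(n^{1+\delta})$ polynomials with a sizable edge response, whatever their fixed degree. This is a discrete, localized form of the local smoothing estimates of harmonic analysis [5, 8, 16, 19]; see also [20]. Its proof follows their method and uses the decoupling theorem of Bourgain, Demeter and Guth [4]. Our contribution is to turn this sparsity into algorithms for an infinite-dimensional class of curves. In Sect. 5 we list the salient arcs and link them into a near-optimal curve. Section 6 shows that the exponent in (2) cannot be improved for edge maps, and Sect. 7 discusses what remains open. All proofs are in the Appendix.

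## 2 Problem Setup

Fix an integer $r\ge1$, put $\alpha=r+1$, and fix positive rationals $\boldsymbol b=(b_1,\dots,b_\alpha)$. Let $n$ be a sufficiently large power of two. We scale the image to the unit square, so that a pixel has side $1/n$ and the columns are $X=\{0,1/n,\dots,1-1/n\}$.

**Definition 1** The class $\mathcal R_{\boldsymbol b}$ consists of the functions $g:[0,1]\to\mathbb R$ with a Lipschitz $r$-th derivative and
$$\|g^{(k)}\|_\infty\le k!\,b_k,\qquad k=1,\dots,\alpha .$$

It contains the $\boldsymbol b$-regular functions of [18]. Our curves may also leave the image.

*Notations* A *strip* is a dyadic interval $I=[x_I,x_I+|I|)\subset[0,1)$ with $|I|\ge1/n$. Its midpoint is $m_I$, and $T_Ig$ is the degree $r$ Taylor polynomial of $g$ at $x_I$. The number $\delta>0$ is arbitrary and fixed. Implied constants may depend on $r$, $\boldsymbol b$, $\delta$ and the mask width $\omega$ below. The letter $C$ in an exponent denotes a sufficiently large constant depending only on $r$. Arithmetic, rounding, reading a pixel and drawing a uniform random number have unit cost.

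*Scores and responses* A *score field* is a function $f:X\times\mathbb R\to[-1,1]$ that is $2n$-Lipschitz in $y$, vanishes for $|y|\ge2$, and can be evaluated in constant time. Any $n\times n$ array with entries in $[-1,1]$ gives one, by zero padding and linear interpolation within columns. For a function $F$ on $X\times\mathbb R$, the *response* of a curve $g$ on a strip $I$ is

$$R_I(F,g)=\frac1{n|I|}\sum_{x\in I\cap X}F(x,g(x)).$$

We write $R(g)=R_{[0,1)}(f,g)$. Our main goal is to maximize $R$ over $\mathcal R_{\boldsymbol b}$.

*The mask score* Let $U$ be an image with values in $[0,1]$, extended by zero, and let $\omega\ge1$ be a fixed integer. Its *mask score* is the linear interpolation of

$$f_U\Big(\frac in,\frac jn\Big)=\frac1\omega\sum_{k=1}^{\omega}\big(U(i,j+k)-U(i,j+k-\omega)\big). \tag{3}$$

This is a score field. Up to normalization, it is the pixel response of [18].

## 3 A List-and-Link Approach

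A general score field can give a large response to almost every curve, as a constant field does. We therefore split it into logarithmically many layers, each the output of a vertical filter with zero mean. A layer of a given thickness is paired with strips on which smooth curves are polynomials to well within that thickness. In each layer and strip, only a few polynomials have a significant response.

```
Algorithm 1  Sublinear Search for a Near-Optimal Curve
Input: a score field and an accuracy.
Step 0: Split the field, implicitly, into layers.
Step 1: For each layer and each of its strips, list the salient
        polynomials (Algorithm 2).
Step 2: Build a graph of polynomial states that is fine near the
        listed polynomials and coarse elsewhere.
Step 3: Output the curve given by a heaviest path.
```

Step 2 replaces tracking. Far from the listed polynomials the fine layers contribute almost nothing, so a curve can be perturbed there at little cost. This lets the graph cross long gaps in a few large steps.

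## 4 Edge Regularity and Salient Arcs

*Search spaces* On a strip $I$, write a polynomial of degree at most $r$ as

$$P(x)=\sum_{k=0}^r a_k\Big(\frac{x-x_I}{|I|}\Big)^k,\qquad \|P\|_I=\sum_k|a_k|. \tag{4}$$

Then $\sup_I|P|\le\|P\|_I$. If $J$ is a half of $I$, the binomial formula gives

$$\|P\|_J\le\|P\|_I\le3^r\|P\|_J. \tag{5}$$

Call $P$ *tame* if $|P^{(k)}|\le k!\,B$ on $[0,1]$ for $k=0,\dots,r$. We fix $B$ so large that $T_Ig$ is tame whenever $g\in\mathcal R_{2\boldsymbol b}$ and $\|g\|_\infty\le3+b_1$.

For a quantization step $u>0$, the *search space* $\mathcal S(I)$ consists of the polynomials (4) with $a_k\in u\mathbb Z$ and $|a_k|\le B|I|^k$. Rounding the coefficients of a tame $P$ toward zero gives $[P]_I\in\mathcal S(I)$ with

$$\|P-[P]_I\|_I\le\alpha u. \tag{6}$$

*Filtered fields* Consider the two kernels

$$\psi_0=1_{[0,1]}-1_{[-1,0]},\qquad \psi_1=1_{[0,1]}-2^{-\alpha}1_{[0,2^\alpha]}.$$

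A *filtered field of width $w$* is a function

$$F(x,y)=\int V(x,y+wt)\,\psi(t)\,dt,\qquad\psi\in\{\psi_0,\psi_1\},$$

where $|V|\le1$, $V$ vanishes for $|y|\ge2$, and $V$ can be evaluated in constant time. Such a field satisfies $|F|\le2$ and is $(4/w)$-Lipschitz in $y$. The mask score is an example, with $V(x,y)=U(nx,\lceil ny\rceil)$, $\psi=\psi_0$ and $w=\omega/n$.

Given a threshold $\tau$, we always assume

$$n^{-1/4}\le\tau\le1,\qquad w\ge\frac{\tau^2}n,\qquad u=\frac{\tau w}{64\alpha}. \tag{7}$$

The rounding (6) then changes a response by at most $\tau/16$.

**Theorem 1** *Under (7), for every filtered field $F$ and every strip $I$,*
$$\#\{Q\in\mathcal S(I):|R_I(F,Q)|\ge\tau/8\}=O(n^{1+\delta}\tau^{-C}).$$

Horizontal stripes show that the count can be of order $n$. For constant $\tau$, no arrangement of crossing or tangent curves does substantially better, although $\mathcal S(I)$ may have of order $n^{r+1}$ elements.

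## 5 Sublinear Multiscale Detection in Clutter

### 5.1 Listing the Salient Arcs of a Strip

We grow candidates through nested sub-strips and prune them at each scale. This is the strategy of Goldreich and Levin [9], with Theorem 1 in the role of Parseval's identity. Nested sub-strips also appear in [18], without pruning. We center them at a random column, because a salient arc may be invisible near any fixed one.

```
Algorithm 2  Listing in a Strip I
Repeat O(log(n)/τ) times:
  Draw a column of I uniformly. Let J_0 ⊂ J_1 ⊂ ... ⊂ J_m = I be
  the strips that contain it, with |J_0| = 1/n.
  for j = 0 to m:
    If j = 0, the candidates are all of S(J_0). Otherwise they are
      the Q in S(J_j) within 2αu, in the norm of J_(j-1), of a
      survivor of the previous level.
    Estimate each candidate's response on J_j to within τ/16,
      by sampling.
    Keep the candidates with |estimate| ≥ τ/4.
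Output L(I): all survivors on I, with their estimates.
```

**Theorem 2** *Let $F$ be a filtered field and assume (7). With probability at least $1-n^{-3}$, Algorithm 2 takes time $O(n^{1+\delta}\tau^{-C})$, its estimates are within $\tau/16$ of the true responses, and*
$$[P]_I\in\mathcal L(I)\quad\text{for every tame }P\text{ with }|R_I(F,P)|\ge\tau .$$

### 5.2 Edge Maps

Listing in all strips of one width locates all smooth edges at once.

**Definition 2** An *$\varepsilon$-edge map* of $U$ is a partition of $[0,1)$ into strips, together with a finite list of pairs $(Q,v)$ for each strip $I$, where $Q$ is a function on $I$ and $v$ is a number. It must satisfy:

(a) every listed pair has $|R_I(f_U,Q)|\ge\varepsilon/2$ and $|v-R_I(f_U,Q)|\le\varepsilon$;

(b) if $g\in\mathcal R_{\boldsymbol b}$ and $|R_I(f_U,g)|\ge\varepsilon$, then some listed $Q$ has $\sup_I|g-Q|\le\varepsilon/n$.

**Theorem 3** *Let $n^{-1/C}\le\varepsilon\le1$. For every image with values in $[0,1]$, an $\varepsilon$-edge map can be computed with probability at least $1-1/n$ in time $O(n^{1+1/\alpha+\delta}\varepsilon^{-C})$.*

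### 5.3 Linking Arcs Across Scales

Now let $f$ be any score field, and let $n^{-1/C}\le\varepsilon\le1$. We may take $\varepsilon$ to be a power of two. With $c>0$ a sufficiently small constant, also a power of two, set

$$\tau=\frac{c\,\varepsilon}{\log_2 n},\qquad\eta=c\,\varepsilon,\qquad M=\alpha!\,b_\alpha .$$

*Layers* Let $A_wf(x,y)=\int_0^1f(x,y+wt)\,dt$. For dyadic $\ell$, define

$$w_\ell=\frac{64\alpha\,\ell^\alpha}{\tau},\qquad D_\ell=A_{w_\ell}f-A_{w_{2\ell}}f .$$

Thus $D_\ell$ is a filtered field with kernel $\psi_1$ and width $w_\ell$, and its quantization step is $u=\ell^\alpha$. Let $\ell_0$ be the largest dyadic number with $nw_{\ell_0}\le\tau$. Then $\ell_0$ is of order $(\tau^2/n)^{1/\alpha}$, we have $1/n\le\ell_0\le\eta$, and (7) holds for all $\ell\ge\ell_0$.

For every strip $I$ with $|I|\ge\ell_0$, we run Algorithm 2 on $D_{|I|}$. We call $(I,Q)$ a *listed arc* if $Q\in\mathcal L(I)$. In the lemmas below we assume that all these runs succeed. There are then $O(n^{1+1/\alpha+\delta}\varepsilon^{-C})$ listed arcs.

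**Lemma 1** *We have $|f-\sum_{\ell_0\le\ell\le1}D_\ell|\le2\tau$ everywhere. Moreover, let $|I|\ge\ell_0$, $g\in\mathcal R_{2\boldsymbol b}$ and $\|g\|_\infty\le3+b_1$. If $[T_Ig]_I\notin\mathcal L(I)$, then $R_I(D_{|I|},g)=O(\tau)$.*

*Comparing curves at a scale* Put

$$d_{x,\ell}(g,h)=\max_{0\le k\le r}\frac{|g^{(k)}(x)-h^{(k)}(x)|}{\ell^{\alpha-k}} .$$

This quantity does not increase with $\ell$. If $|x-x'|\le2\ell$ and $|g^{(\alpha)}-h^{(\alpha)}|\le M'$ between $x$ and $x'$, then Taylor's formula and $e^2<8$ give

$$d_{x',\ell}(g,h)\le8\max\{d_{x,\ell}(g,h),M'\}. \tag{8}$$

We fix the constants

$$C_1=8\max\{1,3M\},\qquad C_2=C_1+r!,\qquad C_3=2^{\alpha+3}C_2+1 .$$

*States* A *state* is a pair $(I,P)$, where $I$ is a strip of length $\ell\in[\ell_0,\eta]$ and $P$ is a polynomial of degree at most $r$ with

$$P^{(k)}(m_I)\in\eta\,\ell^{\alpha-k}\mathbb Z\quad(0\le k\le r),\qquad |P^{(k)}(m_I)|\le k!\,b_k\quad(1\le k\le r). \tag{9}$$

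In addition, one of the following must hold:

(S1) $\ell=\eta$ and $|P(m_I)|\le2+b_1$;

(S2) some listed arc $(I',Q)$, with $I'$ strictly inside the dyadic parent of $I$, has $d_{m_I,\ell}(P,Q)\le C_3$.

*Links* Let $(I,P)$ and $(I_+,P_+)$ be states such that $I_+$ starts where $I$ ends. A *link* between them is a $C^r$ function $h$ on $[m_I,m_{I_+}]$ with two properties:

- Its derivatives of orders $0,\dots,r$ agree with those of $P$ at $m_I$, and with those of $P_+$ at $m_{I_+}$.
- On each of $q=\alpha/\eta$ equal subintervals, $h^{(\alpha)}$ is a constant of absolute value at most $(1+\varepsilon)M$.

Finding a link is a linear feasibility problem in $q$ variables. We keep one link, chosen arbitrarily, for each pair that has one. The slack $\varepsilon M$ absorbs rounding errors, a device familiar from kinodynamic planning [6].

**Lemma 2** *Two such states have a link if some $g\in\mathcal R_{\boldsymbol b}$ satisfies $d_{m_I,|I|}(g,P)\le\eta$ and $d_{m_{I_+},|I_+|}(g,P_+)\le\eta$.*

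A *full path* is a sequence of linked states whose strips partition $[0,1)$. Its *curve* is the concatenation of its links, continued to $0$ and $1$ by the first and last polynomials.

**Lemma 3** *All states and links can be constructed in time $O(n^{1+1/\alpha+\delta}\varepsilon^{-C})$. The curve of every full path belongs to $\mathcal R_{(1+\varepsilon)\boldsymbol b}$.*

A given smooth curve may be many pixels away from every path of this graph. Its response is nevertheless reproduced.

**Lemma 4** *For every $g\in\mathcal R_{\boldsymbol b}$, the curve $h$ of some full path satisfies $|R(h)-R(g)|=O(\tau\log n)$.*

### 5.4 Sublinear Complexity

We weight each link by a sampled estimate of its contribution to $R$, and return a heaviest full path.

**Theorem 4** *Let $n^{-1/C}\le\varepsilon\le1$. For every score field, with probability at least $1-1/n$, Algorithm 1 takes time $O(n^{1+1/\alpha+\delta}\varepsilon^{-C})$ and returns a piecewise polynomial $h\in\mathcal R_{(1+\varepsilon)\boldsymbol b}$ with*
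$$R(h)\ge\sup_{g\in\mathcal R_{\boldsymbol b}}R(g)-\varepsilon .$$

In the noise model of [18], this gives a guarantee for any number of edges.

**Corollary 1** *Let $U=U_0+\sigma\xi$, where $U_0$ is any image with values in $[0,1]$, the entries of $\xi$ are independent standard Gaussians, and $\sigma\ge1$ is known. Suppose that $0<\varepsilon\le1$ and $\sigma/\varepsilon\le n^{1/C}$. With probability $1-O(1/n)$, one can compute from $U$, in time $O(n^{1+1/\alpha+\delta}(\sigma/\varepsilon)^{C})$, a curve in $\mathcal R_{(1+\varepsilon)\boldsymbol b}$ whose response to $f_{U_0}$ is at least the supremum over $\mathcal R_{\boldsymbol b}$ minus $\varepsilon$.*

## 6 A Matching Lower Bound for Edge Maps

**Theorem 5** *Let $\varepsilon\le1/100$. Any randomized adaptive algorithm that outputs an $\varepsilon$-edge map of every binary image with probability at least $2/3$ reads $\Omega(n^{1+1/\alpha})$ pixels in the worst case.*

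The hard images are noise-free, and their edges are smooth and well separated. Together, Theorems 3 and 5 show that the time exponent for edge maps is exactly $1+1/\alpha$, for every fixed $\varepsilon\le1/100$.

## 7 Discussion and Future Work

Smoothness alone permits approximate curved edge detection in sublinear time. The image need not be sparse, and its noise need not be random. Nearly vertical curves are handled by transposition. To find the best sub-arc of a curve in $\mathcal R_{\boldsymbol b}$, one can try $O(\varepsilon^{-2})$ pairs of endpoints and set the scores outside them to zero.

Three limitations remain. First, Theorem 5 does not apply to finding a single curve. For that task, hiding one bright row gives a lower bound of order $n$, and we do not know where between $1$ and $1+1/\alpha$ the true exponent lies. Second, we do not know whether the factor $1+\varepsilon$ in the derivative bounds can be removed. Third, our constants and the exponent $C$ are large, and we have not implemented the method. For one very faint edge in white noise, the algorithm of [18] reaches lower contrasts than our bounds do. Finding the optimal dependence on $\varepsilon$ would connect the two regimes.

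## Appendix: Proofs

Since $\delta$ is arbitrary, we absorb powers of $\log n$ and constant multiples of $\delta$ into $n^\delta$. The *spectrum* of a function is the support of its Fourier transform.

We use the decoupling theorem of [4], in the form given in [10, Theorem 1.2 and Lemma 3.6]. Let $\Gamma(z)=(z,z^2,\dots,z^d)$ and let $K$ be a power of two. Cut $[0,1]$ into $K$ equal intervals with centers $z_j$. Let $\Theta_j$ be the parallelepiped centered at $\Gamma(z_j)$ with sides $K^{-k}\Gamma^{(k)}(z_j)$, $k=1,\dots,d$.

**Theorem 6 (Bourgain, Demeter, Guth)** *Fix $A\ge1$ and $\delta>0$, and let $p=d(d+1)$. If each $G_j\in L^p(\mathbb R^d)$ has spectrum in the concentric dilate $A\Theta_j$, then*
$$\Big\|\sum_jG_j\Big\|_p\le C_{d,A,\delta}\,K^\delta\Big(\sum_j\|G_j\|_p^2\Big)^{1/2}.$$

We need the following consequence. Suppose that the spectrum of $G_j$ is within distance $K^{-d}$ of the $j$-th arc of $\Gamma$. Then for every finite $p\ge d(d+1)$,

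$$\Big\|\frac1K\sum_jG_j\Big\|_p^p\le C_{d,p,\delta}\,K^{\delta-d(d+1)/2}\,\frac1K\sum_j\|G_j\|_p^p. \tag{10}$$

Indeed, these spectra lie in $A\Theta_j$ for some $A=A(d)$. Choose kernels $\kappa_j$ of uniformly bounded $L^1$ norm whose Fourier transforms equal one on $A\Theta_j$ and vanish off $2A\Theta_j$. Consider the map $(G_j)\mapsto K^{-1}\sum_jG_j*\kappa_j$, with the uniform probability measure on $j$. For $p=d(d+1)$, Theorem 6 and Hölder's inequality bound the $p$-th power of its norm by $O(K^{\delta-d(d+1)/2})$. For $p=\infty$ its norm is $O(1)$. Riesz–Thorin interpolation gives (10).

From now on $p=r(r+1)$. The next lemma adapts to strips the iteration used in [5, 8, 16]; compare [5, Proposition 5.2].

**Lemma 5** *There is $\theta\in(0,1)$, depending only on $r$ and $\delta$, with the following property. Let $\lambda>0$, and let $G(x,\cdot)$ be integrable and continuous, with spectrum in $[\lambda,(1+\theta)\lambda]$, for each $x\in X$. For a strip $I$ of length $\ell$, let $P_a$ be the polynomial (4), and put*
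$$\Omega=\{a\in\mathbb R^{r+1}:|a_k|\le\max(1/\lambda,\,2B\ell^k),\ 1\le k\le r\}.$$
*Then*
$$\int_\Omega|R_I(G,P_a)|^p\,da=O\Big(n^\delta\,(1+\lambda/n)^r\,\lambda^{-r}\max_x\|G(x,\cdot)\|_p^p\Big).$$
*By conjugation, the same holds for spectrum in $-[\lambda,(1+\theta)\lambda]$.*

*Proof* Let $K$ be a large constant power of two, and let $\theta=K^{-r-1}$.

Multiply $y$ and $a$ by $\lambda$. This accounts for the factor $\lambda^{-r}$ and moves the spectrum to $[1,1+\theta]$. The constraints become $|a_k|\le A_k$, where
$$A_k=\max(1,\Lambda\ell^k),\qquad\Lambda=2B\lambda .$$
Note that $A_1\ge\dots\ge A_r$. Also map $I$ to $[0,1)$, with variable $t$. There are $N=n\ell$ columns, and $P_a(t)=\sum_ka_kt^k$.

Take a Schwartz function $\chi$ with spectrum in $[-1,1]$ and $|\chi|\ge1$ on $[-1,1]$. For a dyadic $J\subset[0,1)$ of length at least $1/N$, define
$$\phi(a)=\prod_{k=1}^r\chi(a_k/A_k),\qquad\Phi_J(a)=\phi(a)\,R_J(G,P_a),$$
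where $R_J$ is the mean over the columns in $J$. Let $E(s)$ be the mean of $\|\Phi_J\|_p^p$ over the intervals $J$ of length $s$. The integral to be bounded is at most $E(1)$. Integrating first in $a_0$ gives

$$E(1/N)=O\Big(\prod_{k=1}^rA_k\cdot\max_t\|G(t,\cdot)\|_p^p\Big). \tag{11}$$

*One step.* Suppose that $s/K\ge1/N$. The indices $k\in\{1,\dots,r\}$ with $\Lambda(\ell s)^k\ge K^{r+1}$ form an initial segment $\{1,\dots,d\}$. We claim that

$$E(s)\le C_{r,\delta}\,K^{\delta-d(d+1)/2}E(s/K). \tag{12}$$

Fix $J=[t_0,t_0+s)$. The function $\Phi_J$ is the mean of $\Phi_{J'}$ over the $K$ subintervals $J'$ of length $s/K$. For $d=0$, (12) therefore follows from convexity.

For $d\ge1$, put $z=(t-t_0)/s$, fix any polynomial $P$, and restrict to the affine space
$$\Big\{P+\sum_{k=1}^dc_kz^k:\ c\in\mathbb R^d\Big\}.$$
As a function of $c$, the term $G(t,P(t)+\langle c,\Gamma(z)\rangle)$ has spectrum in $\{\zeta\,\Gamma(z):1\le\zeta\le1+\theta\}$.

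The coefficient of $t^j$ in $z^k$ has absolute value at most $\binom kjs^{-k}$. Hence, on the spectrum of the restriction of $\phi$, the $k$-th coordinate has absolute value at most
$$\sum_{j=1}^k\binom kj\frac{s^{-k}}{A_j}\le\frac{2^k}{\Lambda(\ell s)^k}\le2^rK^{-r-1}.$$

For large $K$, the restriction of $\Phi_{J'}$ thus has spectrum within $K^{-d}$ of the arc of $\Gamma$ that corresponds to $J'$. It lies in $L^p(\mathbb R^d)$, because $G$ is bounded and $c\mapsto(a_1,\dots,a_d)$ is invertible. Apply (10), integrate over the parallel affine spaces, and average over $J$. This proves (12).

*Iteration.* Take $K$ so large that $C_{r,\delta}\le K^\delta$. Define $m$ by $K^m\le N<K^{m+1}$. Apply (12) with $s=K^{-i}$ for $i=0,\dots,m-1$, and use $E(K^{-m})\le E(1/N)$. Let $m_k$ be the number of these steps with $d\ge k$. Since $d(d+1)/2=\sum_{k\le d}k$, (11) gives
$$E(1)=O\Big(n^{2\delta}\prod_{k=1}^rA_kK^{-km_k}\cdot\max_t\|G(t,\cdot)\|_p^p\Big).$$
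If $m_k<m$, then step $i=m_k$ has $d<k$, so $A_kK^{-km_k}\le K^{r+1}$. If $m_k=m$, then $K^m>n\ell/K$, so $A_kK^{-km_k}\le K^r(1+\Lambda/n)$. The lemma follows. □

*Proof of Theorem 1* Let $\beta$ be a Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes off $[-2,2]$. Put $\beta_H(t)=H\beta(Ht)$.

Since $\psi$ has bounded variation, $\|\psi-\psi*\beta_H\|_1=O(1/H)$. Since $\psi$ has compact support and zero mean, $\|\psi*\beta_{1/H}\|_1=O(1/H)$. So for some $H\ge2$ of order $1/\tau$, the kernel $\psi'=\psi*(\beta_H-\beta_{1/H})$ satisfies
$$\|\psi-\psi'\|_1\le\tau/32,$$
and its spectrum lies in $1/H\le|\zeta|\le2H$.

Use a smooth partition of unity made of dilates and reflections of one bump. It splits $\psi'$ into $O(\log H)$ kernels of $L^1$ norm $O(1)$, each with spectrum in an interval whose endpoints have ratio $1+\theta$. Filtering $V$ with these kernels at width $w$ gives fields $G_\nu$ with
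$$\Big|F-\sum_\nu G_\nu\Big|\le\tau/32,\qquad\|G_\nu(x,\cdot)\|_p=O(1).$$
Each $G_\nu$ satisfies the hypothesis of Lemma 5 with some $\lambda\in[1/(2Hw),\,2H/w]$.

Let $Z$ be the number of polynomials counted in the theorem. Around the coefficient vector of each, place a cube of side $u'=\min\{u,w/(2H)\}$, which is of order $\tau w$. The cubes have disjoint interiors. They lie in the set $\Omega$ of every $G_\nu$, because $B|I|^k+u'/2\le\max(2B|I|^k,u')$ and $u'\le1/\lambda$.

On these cubes, the Lipschitz bound gives $|R_I(F,P_a)|\ge\tau/16$, and hence $|\sum_\nu R_I(G_\nu,P_a)|\ge\tau/32$. By Minkowski's inequality and Lemma 5,
$$Z\,(u')^{r+1}(\tau/32)^p=O\Big((\log H)^p\,n^\delta\Big(1+\frac{2H}{nw}\Big)^r(2Hw)^r\Big).$$
As $w\ge\tau^2/n$, we obtain $Z=O(n^{1+\delta}\tau^{-C})$. □

*Proof of Theorem 2* To estimate $R_J(F,Q)$, draw a uniform column $x$ of $J$, and draw $t$ with density $|\psi|/\|\psi\|_1$. The variable $\|\psi\|_1\operatorname{sign}(\psi(t))\,V(x,Q(x)+wt)$ is unbiased and bounded by two. By (7), every search space has $n^{O(1)}$ elements. By Hoeffding's inequality, $O(\tau^{-2}\log n)$ samples per estimate make all estimates accurate with probability at least $1-n^{-4}$. Assume this event.

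*Runtime.* There are $\prod_{k=0}^rO(1+n^{-k}/u)=O(n\tau^{-C})$ initial candidates. Every survivor has absolute response at least $3\tau/16$, so Theorem 1 bounds the number of survivors at each level. By (5), a survivor generates $O(1)$ candidates. Duplicates are removed by sorting. Summing over levels and repetitions gives the stated time.

*Completeness.* Let $P$ be tame with $R_I(F,P)\ge\tau$; the negative case is symmetric. Call a column *good* if $R_J(F,P)\ge\tau/2$ for every strip $J\subset I$ that contains it. The other columns are partitioned by the maximal strips on which the response is below $\tau/2$. If a fraction $\rho$ of the columns is good, then $|F|\le2$ gives $\tau\le\tau/2+2\rho$. Thus $\rho\ge\tau/4$.

Suppose that a repetition draws a good column. The polynomial $[P]_{J_0}$ is a candidate. Each $[P]_{J_j}$ has response at least $7\tau/16$ on $J_j$, so it survives whenever it is a candidate. By (5) and (6),
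$$\|[P]_{J_{j+1}}-[P]_{J_j}\|_{J_j}\le2\alpha u .$$
By induction, $[P]_I$ is output.

Finally, for each polynomial that the theorem requires in $\mathcal L(I)$, fix in advance one salient tame $P$ that rounds to it. There are $n^{O(1)}$ such $P$. With probability at least $1-n^{-4}$, the repetitions include a good column for each of them. □

*Proof of Theorem 3* Let $\ell$ be the largest dyadic number with $b_\alpha\ell^\alpha\le\varepsilon/(16n)$. On each strip of length $\ell$, run Algorithm 2 with $F=f_U$ and $\tau=\varepsilon/(2\omega)$. Keep the outputs whose estimate $v$ has $|v|\ge2\varepsilon/3$. There are $O((n/\varepsilon)^{1/\alpha})$ strips, which gives the time and the success probability.

The estimates have error at most $\varepsilon/32$, so (a) holds.

For (b), let $|R_I(f_U,g)|\ge\varepsilon$. Then $g$ meets $|y|<2$, so $\|g\|_\infty\le2+b_1$ and $T_Ig$ is tame. We have $|g-T_Ig|\le\varepsilon/(16n)$ on $I$. Hence $|R_I(f_U,T_Ig)|\ge7\varepsilon/8\ge\tau$, and $Q=[T_Ig]_I$ is output. Since $\alpha u=\varepsilon/(128n)$, we have $|g-Q|\le\varepsilon/(8n)$ on $I$. Therefore $|v|\ge3\varepsilon/4-\varepsilon/32>2\varepsilon/3$, and $Q$ is kept. □

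*Proof of Lemma 1* The sum of the layers telescopes to $A_{w_{\ell_0}}f-A_{w_2}f$. The Lipschitz bound gives $|f-A_{w_{\ell_0}}f|\le nw_{\ell_0}\le\tau$. The support condition gives $|A_{w_2}f|\le4/w_2\le\tau$.

For the second claim, let $\ell=|I|$. Theorem 2 gives $|R_I(D_\ell,T_Ig)|<\tau$. Replacing $T_Ig$ by $g$ changes this response by at most $(4/w_\ell)\,2b_\alpha\ell^\alpha=O(\tau)$. □

*Proof of Lemma 2* Let $\Delta=m_{I_+}-m_I$, which is at least $\max(|I|,|I_+|)/2$. Map $[m_I,m_{I_+}]$ to $[0,1]$ and divide heights by $\Delta^\alpha$. This preserves $\alpha$-th derivatives. The prescribed derivatives at both ends are now within $2^\alpha\eta$ of those of $g$.

By Taylor's formula, a function with the prescribed derivatives at $0$ and with $\alpha$-th derivative $v$ has the prescribed derivatives at $1$ if and only if

$$\int_0^1(1-t)^jv(t)\,dt=\mu_j,\qquad j=0,\dots,r, \tag{13}$$

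where each $\mu_j$ is a fixed linear function of the end data. The function $g^{(\alpha)}$ satisfies (13) up to errors $O(\eta)$. Average it over each of the $q$ subintervals. The resulting step function is bounded by $M$, and it satisfies (13) up to errors $O(\eta+M/q)=O(\eta)$.

Now consider step functions on $\alpha$ equal intervals. The map from such a function to its $\alpha$ moments in (13) is invertible. Otherwise a nonzero polynomial of degree at most $r$ would have zero integral on each of $r+1$ intervals, and hence $r+1$ roots. We can therefore remove the errors by adding such a step function of size $O(\eta)$. Since $\alpha$ divides $q$, the sum is constant on the $q$ subintervals. For small $c$, it is bounded by $(1+\varepsilon)M$. □

*Proof of Lemma 3* There are $O(\eta^{-C})$ states of type (S1). For a listed arc, (S2) allows $O(\log n)$ strips $I$, with $O(\eta^{-\alpha})$ polynomials on each. These can be enumerated directly.

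Suppose that two states are linked. Let $(I,P)$ be one with the shorter strip, and let $(I^*,P^*)$ be the other. The link agrees with $P$ to order $r$ at $m_I$, so (8) gives $d_{m_{I^*},|I^*|}(P,P^*)\le16M$. Given $(I,P)$, there are thus $O(\log n)$ choices of $I^*$ and $O(\eta^{-\alpha})$ choices of $P^*$. For each choice we look up the state in a sorted table, and solve (13) subject to the bound on $v$. This linear program has rational data of $O(\log n)$ bits, and is solved in time polynomial in $q$ and $\log n$. The time bound follows.

The curve $h$ of a full path is $C^r$ and has $\|h^{(\alpha)}\|_\infty\le(1+\varepsilon)M$. Every point of $[0,1]$ is within $\eta$ of the midpoint of one of its states. By (9) and downward induction on $k=r,\dots,1$,
$$\|h^{(k)}\|_\infty\le k!\,b_k+2\eta\,(k+1)!\,b_{k+1}\le(1+\varepsilon)\,k!\,b_k,$$
provided that $c$ is small. □

*Proof of Lemma 4* If $g$ avoids $|y|<2$, replace it by the constant $2$, which also has response zero. We may thus assume that $\|g\|_\infty\le2+b_1$.

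*A partition adapted to $g$.* Call a strip $I$ with $\ell_0\le|I|\le\eta$ *clear* if there is no listed arc $(I',Q)$ with
$$I'\subsetneq I\qquad\text{and}\qquad d_{x_{I'},|I|}(g,Q)\le C_2 .$$
All strips of length $\ell_0$ are clear. The maximal clear strips therefore form a partition $\mathcal J$ of $[0,1)$.

For $I\in\mathcal J$ of length $\ell$, round the derivatives of $g$ at $m_I$ toward zero, onto the lattice in (9). This gives a polynomial $P_I$ that satisfies (9) and $d_{m_I,\ell}(g,P_I)\le\eta$.

*Each $(I,P_I)$ is a state.* If $\ell=\eta$, then (S1) holds. Otherwise the parent of $I$ is not clear. So some listed arc $(I',Q)$, with $I'$ strictly inside the parent, has $d_{x_{I'},2\ell}(g,Q)\le C_2$. Then $d_{x_{I'},\ell}(g,Q)\le2^\alpha C_2$. By (8), and since $M\le C_2$,
$$d_{m_I,\ell}(P_I,Q)\le\eta+2^{\alpha+3}C_2\le C_3,$$
which is (S2).

By Lemma 2, these states form a full path. Let $h$ be its curve. We have $|g^{(\alpha)}-h^{(\alpha)}|\le3M$, so (8) gives

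$$d_{x,|I|}(g,h)\le C_1\qquad(x\in I\in\mathcal J). \tag{14}$$

In particular, $\|g-h\|_\infty\le C_1\eta^\alpha\le1$. By Lemma 3, $h\in\mathcal R_{2\boldsymbol b}$, so Lemma 1 applies to both curves.

*Comparing responses.* Fix $I\in\mathcal J$ and a layer $D_\ell$. We show that

$$R_I(D_\ell,g)-R_I(D_\ell,h)=O(\tau). \tag{15}$$

If $\ell\ge|I|$, then (14) and the Lipschitz bound show that the difference is at most $4C_1|I|^\alpha/w_\ell=O(\tau)$ in absolute value.

If $\ell<|I|$, let $I'\subset I$ be a strip of length $\ell$. Let $\gamma$ be either $g$ or $h$, and put $Q=[T_{I'}\gamma]_{I'}$. The quantization step is $\ell^\alpha$, so $d_{x_{I'},\ell}(\gamma,Q)\le r!$. With (14), this gives
$$d_{x_{I'},|I|}(g,Q)\le C_1+r!=C_2 .$$
Since $I$ is clear, $(I',Q)$ is not listed. Lemma 1 then gives $R_{I'}(D_\ell,\gamma)=O(\tau)$. Averaging over $I'$ proves (15).

Multiply (15) by $|I|$, and sum over $\mathcal J$ and over the $O(\log n)$ layers. The first part of Lemma 1 completes the proof. □

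*Proof of Theorem 4* There are at most $2/\ell_0\le2n$ runs of Algorithm 2. All succeed with probability at least $1-2n^{-2}$, in total time $O(n^{1+1/\alpha+\delta}\varepsilon^{-C})$. Lemma 3 builds the graph within the same bound.

For each link, and for each possible first or last polynomial piece, estimate the mean of $f$ along it from $O(\tau^{-2}\log n)$ random columns of its half-open domain. Its weight is this estimate times the fraction of all columns that lie in the domain. With probability at least $1-n^{-2}$, all these estimates are within $\tau$. The weight of every full path is then within $\tau$ of the response of its curve.

The graph is acyclic, so a heaviest full path is found in time linear in its size. By Lemma 3, its curve $h$ lies in $\mathcal R_{(1+\varepsilon)\boldsymbol b}$. By Lemma 4,
$$R(h)\ge\sup_{g\in\mathcal R_{\boldsymbol b}}R(g)-O(\tau\log n)-2\tau .$$
The implied constant does not depend on $c$, so the loss is at most $\varepsilon$ when $c$ is small. □

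*Proof of Corollary 1* With probability $1-O(1/n)$, all entries of $U$ and of $\sigma\xi$ are bounded in absolute value by $A/2$, for some $A=O(\sigma\sqrt{\log n})$. Then $f_U/A$ is a score field. Theorem 4, with accuracy $\varepsilon/(2A)$, gives a curve whose response to $f_U$ is at least the optimum minus $\varepsilon/2$.

It remains to show that every curve in $\mathcal R_{2\boldsymbol b}$ has response at most $\varepsilon/4$ in absolute value to $f_{\sigma\xi}$. The curves of this class that meet $|y|<2$ have a uniform net of radius $n^{-6/5}$ with $\exp(O(n^{6/(5\alpha)}))\le\exp(O(n^{3/5}))$ elements [13]. The response of a fixed curve is a centered Gaussian of variance $O(\sigma^2/n)$, and $f_{\sigma\xi}$ is $O(An)$-Lipschitz. By a union bound, with probability $1-O(1/n)$ all responses are $O(An^{-1/5})$. This is at most $\varepsilon/4$ when $\sigma/\varepsilon\le n^{1/C}$. □

*Proof of Theorem 5* An edge map determines all responses approximately. Given $g\in\mathcal R_{\boldsymbol b}$ and a strip $I$ of the map, let $v_I(g)$ be the value of the first listed arc within $\varepsilon/n$ of $g$ on $I$, or zero if there is none. Put $S(g)=\sum_I|I|\,v_I(g)$. Definition 2 and the Lipschitz bound give

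$$|S(g)-R(g)|\le3\varepsilon\qquad(g\in\mathcal R_{\boldsymbol b}). \tag{16}$$

*The images.* Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/8,7/8]$. Let $T=\lfloor c'n^{1/\alpha}\rfloor$ and $W=\lfloor n/(12\omega)\rfloor$. For an array $s=(s_{kt})$ of $N=WT$ bits, define
$$g_{k,s}(x)=\frac\omega n\Big(12k+2+3\sum_{t=0}^{T-1}s_{kt}\,\varphi(Tx-t)\Big),\qquad k=0,\dots,W-1 .$$
For a small constant $c'>0$, these curves lie in $\mathcal R_{\boldsymbol b}$. Set $U_s(i,j)=1$ if $n\,g_{k,s}(i/n)<j\le(12k+9)\omega$ for some $k$, and $U_s(i,j)=0$ otherwise. Each pixel depends on at most one bit. Write $R_s$ for the response to the mask score of $U_s$.

*Decoding.* Suppose that $s$ and $s'$ differ in $z$ of the bits with first index $k$. Compare their mask scores along $g_{k,s}$. Both lie in $[0,1]$, and they agree on each block $[t/T,(t+1)/T)$ where the bits agree. On the central three quarters of every other block, the score for $s$ is one and the score for $s'$ is zero. For large $n$, it follows that
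$$R_s(g_{k,s})-R_{s'}(g_{k,s})\ge\frac z{3T}.$$
If one function $S$ satisfies (16) for both images, then $z\le18\varepsilon T\le T/5$ for every $k$. So, given a correct edge map of $U_s$, any array consistent with (16) agrees with $s$ in at least $4N/5$ places.

Now draw $s$ uniformly, run the algorithm, and guess a consistent array, or any array if there is none. The expected fraction of correct bits is at least $(2/3)(4/5)=8/15$. Suppose that the algorithm reads at most $m$ pixels. Given its transcript, at least $N-m$ bits are still uniform, so the expected fraction is at most $1/2+m/(2N)$. Hence $m\ge N/15=\Omega(n^{1+1/\alpha})$. □

## References

1. Amini, A.A., Weymouth, T.E., Jain, R.C.: Using dynamic programming for solving variational problems in vision. IEEE Trans. Pattern Anal. Mach. Intell. **12**(9), 855–867 (1990)
2. Arias-Castro, E., Donoho, D.L., Huo, X.: Adaptive multiscale detection of filamentary structures in a background of uniform random points. Ann. Statist. **34**(1), 326–349 (2006)
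3. Arias-Castro, E., Efros, B., Levi, O.: Networks of polynomial pieces with application to the analysis of point clouds and images. J. Approx. Theory **162**(1), 94–130 (2010)
4. Bourgain, J., Demeter, C., Guth, L.: Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three. Ann. of Math. **184**(2), 633–682 (2016)
5. Chen, M., Guo, S., Yang, T.: A multi-parameter cinematic curvature. arXiv:2306.01606
6. Donald, B., Xavier, P., Canny, J., Reif, J.: Kinodynamic motion planning. J. ACM **40**(5), 1048–1066 (1993)
7. Felzenszwalb, P.F., McAllester, D.: The generalized A* architecture. J. Artif. Intell. Res. **29**, 153–190 (2007)
8. Gan, S., Guo, S., Wang, H.: A restricted projection problem for fractal sets in $\mathbb R^n$. arXiv:2211.09508
9. Goldreich, O., Levin, L.A.: A hard-core predicate for all one-way functions. In: Proc. 21st ACM STOC, pp. 25–32 (1989)
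10. Guo, S., Li, Z.K., Yung, P.-L., Zorin-Kranich, P.: A short proof of $\ell^2$ decoupling for the moment curve. Amer. J. Math. **143**(6), 1983–1998 (2021). arXiv:1912.09798
11. Horev, I., Nadler, B., Arias-Castro, E., Galun, M., Basri, R.: Detection of long edges on a computational budget: a sublinear approach. SIAM J. Imaging Sci. **8**(1), 458–483 (2015)
12. Kiryati, N., Eldar, Y., Bruckstein, A.M.: A probabilistic Hough transform. Pattern Recognit. **24**(4), 303–316 (1991)
13. Kolmogorov, A.N., Tikhomirov, V.M.: $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk **14**(2), 3–86 (1959)
14. Montanari, U.: On the optimal detection of curves in noisy pictures. Commun. ACM **14**(5), 335–345 (1971)
15. Ofir, N., Galun, M., Alpert, S., Brandt, A., Nadler, B., Basri, R.: On detection of faint edges in noisy images. arXiv:1706.07717
16. Pramanik, M., Seeger, A.: $L^p$ regularity of averages over curves and bounds for associated maximal operators. Amer. J. Math. **129**(1), 61–103 (2007)
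17. Raphael, C.: Coarse-to-fine dynamic programming. IEEE Trans. Pattern Anal. Mach. Intell. **23**(12), 1379–1390 (2001)
18. Wang, Y.-Q., Trouvé, A., Amit, Y., Nadler, B.: Detecting curved edges in noisy images in sublinear time. J. Math. Imaging Vis. (2016). doi:10.1007/s10851-016-0689-x
19. Wolff, T.: Local smoothing type estimates on $L^p$ for large $p$. Geom. Funct. Anal. **10**(5), 1237–1288 (2000)
20. Zahl, J.: On maximal functions associated to families of curves in the plane. arXiv:2307.05894
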